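# Non-linear index coding by counting: a short proof of the Lubetzky–Stav theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In index coding, one broadcast must deliver a different bit to each of $n$ receivers. The receivers are the vertices of a graph, and each already knows the bits of its neighbors. Lubetzky and Stav proved that for every $\varepsilon>0$ and all large $n$, some explicit undirected $n$-vertex graph has an index code of at most $n^{\varepsilon}$ bits, although its linear codes over $GF(2)$ all need at least $n^{1-\varepsilon}$ bits.

We give a short, self-contained proof. Two binary words are adjacent when their Hamming distance is not divisible by a suitable power of $2$, and both bounds come from one family of $n^{o(1)}$ sets of vertices. The short code announces the number of ones in each set. Any linear code, applied to each set separately, reveals the entire input.

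With one additional determinant, the argument gives a graph for which the same gap holds against linear and vector-linear codes over all fields at once.

## 1 Introduction

A server broadcasting to many clients can often save communication by exploiting what the clients have already stored. Birk and Kol [4] initiated the study of this situation, and Bar-Yossef, Birk, Jayram and Kol [3] investigated the following form of it. We only need undirected graphs.

**Definition 1 (index code).** *Let $G$ be a graph on a vertex set $V$. A sender holds $x\in\{0,1\}^V$. The receiver at $u\in V$ wants $x_u$ and knows $x|_{N(u)}$, the bits at the neighbors of $u$. An* index code *of length $k$ consists of an encoder $E:\{0,1\}^V\to\{0,1\}^k$ and decoders $D_u$ satisfying*
$$D_u\big(E(x),\,x|_{N(u)}\big)=x_u\qquad\text{for all } x \text{ and } u .$$
*It is* linear *if $E$ is linear over $GF(2)$. We write $\ell(G)$ for the least length of an index code, linear or not.*

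**Example:** In a complete graph, the sender may announce the number of ones in $x$, from which each receiver subtracts the ones it sees. Here the parity of this number is enough, and gives a linear code. In the graphs below, a few such counts suffice, but no comparable number of parities does.

It was conjectured in [3] that every graph has a linear code of length $\ell(G)$. Lubetzky and Stav [11] refuted this with a gap of $n^{1-o(1)}$. The purpose of this note is to prove their theorem by an elementary counting argument.

### 1.1 Definitions, notations and background

A matrix $A$ over a field $\mathbb F$ *represents* $G$ if $A_{uu}\ne0$ for every $u$, and $A_{uv}=0$ for distinct non-adjacent $u,v$. The least rank of such a matrix is Haemers's parameter $\mathrm{minrk}_{\mathbb F}(G)$ [9], written $\mathrm{minrk}_2(G)$ when $\mathbb F=GF(2)$.

A representing matrix of rank $k$ gives a linear code of length $k$. The sender announces the inner products of $x$ with a basis of the row space, and receiver $u$ computes $(Ax)_u$ and solves for $x_u$. Hence a lower bound on linear codes is also a lower bound on the minrank. The converse, proved in [3], will not be needed.

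The proof in [11] builds on Alon's two-prime variant [1] of the Frankl–Wilson Ramsey graph [7]. Gopalan [8] described both graphs through pairs of polynomials on the Boolean cube. Closest to the present note is the work of Haviv [10], who bounded the minrank of generalized Kneser graphs in order to compare it with the $\vartheta$-function. For vector-linear codes, where each message is a block of symbols, Blasiak, Kleinberg and Lubetzky [5] proved a gap of $\Omega(n^\delta)$ for some fixed $\delta>0$.

Throughout, $\overline G$ is the complement of $G$, and $d(u,v)$ is the Hamming distance between the words $u$ and $v$.

### 1.2 Results

Our main contribution is a new proof of the following statement.

**Theorem 1.1** (Lubetzky and Stav [11, Theorem 1.1])**.** *Fix $\varepsilon>0$. For every sufficiently large $n$ there is an explicit undirected graph $G$ on $n$ vertices with these properties:*

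1. *Every linear index code for $G$ has length at least $n^{1-\varepsilon}$, and so $\mathrm{minrk}_2(G)\ge n^{1-\varepsilon}$.*
2. *Some non-linear index code for $G$ has length at most $n^{\varepsilon}$, and so $\ell(G)\le n^\varepsilon$.*

The argument extends to other fields. A *linear code over $\mathbb F$ with block length $t$* is defined as in Definition 1, except that the messages $x_u$ range over $\mathbb F^t$ and the encoder is an $\mathbb F$-linear map into $\mathbb F^k$. Its length is $k$.

**Theorem 1.2.** *Fix $\varepsilon>0$. For every sufficiently large $N$ there is an explicit undirected graph $H$ on $N$ vertices with these properties:*

1. *For every field $\mathbb F$ and every $t\ge1$, each linear code for $H$ over $\mathbb F$ with block length $t$ has length at least $tN^{1-\varepsilon}$. In particular, $\mathrm{minrk}_{\mathbb F}(H)\ge N^{1-\varepsilon}$.*
2. *$\ell(H)\le N^\varepsilon$.*

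The corresponding lower bound in [11, Theorem 1.2] is $\sqrt N$, for $t=1$. Since a code for single bits can be repeated along a block, Theorem 1.2 also raises the gap of [5] between vector-linear and non-linear index coding rates to $N^{1-o(1)}$.

### 1.3 Techniques

In [11] the short code works modulo an odd prime, while the lower bound works modulo $2$. The construction therefore needs powers of two different primes that are nearly equal, and these are found by a density argument. The two moduli are handled with Lucas's theorem and the Chinese Remainder Theorem. The lower bound then passes through ranks of inclusion matrices, the strong graph product, Haemers's bound and the characterization of linear codes in [3]. A last step extends the result from special values of $n$ to all $n$.

Our starting point is that an exact count costs only about $\log_2 n$ bits, so the short code needs no modulus. One power of $2$ then defines the graph, and one family of vertex sets proves both bounds. We argue directly with the encoder and the decoders, so no rank has to be estimated. The only arithmetic is Pascal's rule and the identity $d\binom{d-1}{q-1}=q\binom dq$. The vertices may be any $n$ words of the chosen length, so every $n$ is covered at once.

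Several ingredients are borrowed.

- Pairing a congruence modulo a prime power with a polynomial that vanishes on the remaining values is the original Ramsey argument of Frankl and Wilson [7]. Our graph is a Hamming-distance form of theirs, in the spirit of [8].
- The parity fact in Subsection 2.3 is standard; see [2, Proposition 5.31] and [10, Fact 4.6].
- The counting code rests on the decoding principle of [3] and [11, Proposition 2.1]. The latter already allows infinite fields, although it is applied in [11] only to finite ones.
- Our lower bound is a direct coding version of the inequality $\mathrm{minrk}_{\mathbb F}(G)\,\mathrm{minrk}_{\mathbb F}(\overline G)\ge n$; see [12] and [11, Claim 2.5].

One could also assemble a proof with a single prime power from Propositions 4.3 and 4.5 of [10]. That route uses an auxiliary prime, expansions of integer-valued polynomials, a rank lemma for inclusion matrices, a comparison of real and modular ranks, and the product inequality. The two counting arguments of Section 2 replace these steps, and rely on no outside result.

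### 1.4 Organization

Theorem 1.1 is proved in full in Section 2. Section 3 adds what is needed for Theorem 1.2, and Section 4 lists some remaining questions.

## 2 Counts versus parities

### 2.1 Proof of Theorem 1.1

Given $n\ge2$, let $m=\lceil\log_2n\rceil$, and let $V\subseteq\{0,1\}^m$ consist of the binary expansions of $0,1,\dots,n-1$. Let $q$ be the least power of $2$ with $q^2>m$, so that $q\le2\sqrt m$. Define the graph $G$ on $V$ by
$$u\text{ and }v\text{ are adjacent}\iff q\nmid d(u,v).$$

For $u\in V$ and a set $S$ of fewer than $q$ coordinates, define the *cell*
$$C(u,S)=\{v\in V:\ v_i\ne u_i\text{ for all }i\in S\}.$$
A cell is determined by $S$ and $u|_S$, so the number $r$ of distinct cells satisfies
$$r\le\sum_{j<q}(2m)^j\le(2m)^{q}\le(2m)^{2\sqrt m}=n^{o(1)}.\tag{1}$$
Furthermore, for all $u,v\in V$ and $0\le j<q$,
$$\#\{S:\ |S|=j,\ v\in C(u,S)\}=\binom{d(u,v)}{j},\tag{2}$$
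because $S$ must be chosen among the coordinates where $u$ and $v$ differ.

The next two propositions are proved in Subsections 2.2 and 2.3.

**Proposition 2.1.** *$G$ has an index code of length $r\lceil\log_2(n+1)\rceil$.*

**Proposition 2.2.** *Every linear index code for $G$ has length at least $n/r$.*

To deduce the theorem we may assume $\varepsilon<1/2$. By (1), for all large $n$ we have $r\lceil\log_2(n+1)\rceil\le n^\varepsilon$, and hence also $n/r\ge n^{1-\varepsilon}$. The code of Proposition 2.1 is then shorter than every linear code, so it is non-linear. ∎

### 2.2 Proof of Proposition 2.1

For each cell $C$, the sender announces the integer $\sum_{v\in C}x_v\in\{0,\dots,n\}$.

Fix a receiver $u$ and an integer $0\le j<q$. By (2), adding the counts of the cells $C(u,S)$ over all $S$ of size $j$ gives $\sum_v\binom{d(u,v)}jx_v$. The polynomials $\binom z0,\dots,\binom z{q-1}$ have degrees $0,\dots,q-1$, so some rational combination of them equals
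$$P(z)=(z-q)(z-2q)\cdots\big(z-(q-1)q\big).$$
The receiver can therefore compute
$$\sum_{v\in V}P\big(d(u,v)\big)\,x_v .$$
If $v\ne u$ is not a neighbor of $u$, then $d(u,v)$ is a positive multiple of $q$ smaller than $q^2$, and the term of $v$ vanishes. The terms of the neighbors are known to the receiver. What remains is $P(0)x_u$, and $P(0)\ne0$. ∎

### 2.3 Proof of Proposition 2.2

Let $E$ be a linear encoder of length $k$, with decoders $D_u$. For a cell $C$, let $x^C$ be the word that agrees with $x$ on $C$ and is zero elsewhere. We show that the $r$ codewords $E(x^C)$ determine $x$. They contain $rk$ bits in total, so this gives $rk\ge n$.

Fix $u$, and consider the word
$$y=\sum_{|S|<q}x^{C(u,S)}\pmod 2 .$$
The vertex $u$ lies in $C(u,S)$ only for $S=\emptyset$, so $y_u=x_u$. Now let $v$ be a neighbor of $u$, and put $d=d(u,v)$. By (2) and Pascal's rule, the number of sets $S$ with $v\in C(u,S)$ is
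$$\sum_{j=0}^{q-1}\binom dj=\sum_{j=0}^{q-1}\left[\binom{d-1}{j-1}+\binom{d-1}{j}\right]\equiv\binom{d-1}{q-1}\pmod 2.\tag{3}$$
This number is even, because $q$ is a power of $2$ that divides $d\binom{d-1}{q-1}=q\binom dq$ but does not divide $d$. Thus $y$ vanishes on $N(u)$. Running the code on the input $y$, and using linearity, we obtain
$$x_u=y_u=D_u\big(E(y),\,0\big)=D_u\Big(\sum_{|S|<q}E\big(x^{C(u,S)}\big),\ 0\Big).$$
So every bit of $x$ is determined by the codewords $E(x^C)$. ∎

**Remark 2.3:** The proof in [11] gives $\exp(O(\sqrt{\log n\log\log n}))$ in place of $n^{\varepsilon}$. The same bound follows here by changing the alphabet, which entered only in (1). Let $m$ be the least integer with $m^m\ge n$, let $V$ be the first $n$ words of $\{1,\dots,m\}^m$, and define $q$, $G$ and the cells as before. Both propositions hold with the same proofs. Now $m=O(\log n/\log\log n)$, so
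$$r\le(m^2)^q\le m^{4\sqrt m}=\exp\big(O(\sqrt{\log n\log\log n})\big).$$

## 3 Linear index codes over all fields

We keep the notation $V,G,n,q,r$ of Subsection 2.1. As in [11], which follows [1] in this respect, we take the disjoint union of a graph and its complement. The improvement comes from the fact that, over any given field, one of the two parts is already hard.

### 3.1 Proof of Theorem 1.2

Call a graph $\Gamma$ on $V$ *cellular over $\mathbb F$* if it is represented over $\mathbb F$ by a matrix whose rows are linear combinations of indicator vectors of cells.

**Proposition 3.1.** *If $\mathbb F$ has characteristic $2$, then $\overline G$ is cellular over $\mathbb F$. In every other characteristic, $G$ is cellular over $\mathbb F$.*

**Proposition 3.2.** *Let $\Gamma$ be cellular over $\mathbb F$. Then every linear code for $\overline\Gamma$ over $\mathbb F$ with block length $t$ has length at least $tn/r$. If $\mathbb F$ is finite, then also $\ell(\Gamma)\le r\lceil\log_2|\mathbb F|\rceil$.*

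Given $N$, put $n=\lfloor N/2\rfloor$. Let $H$ be the disjoint union of $G$ and $\overline G$, with one extra isolated vertex if $N$ is odd. We encode $G$ using $GF(3)$ and $\overline G$ using $GF(2)$, and send the extra bit, if any, as it is. This gives
$$\ell(H)\le 2r+r+1=N^{o(1)}.$$

A linear code for $H$ over $\mathbb F$ yields a linear code of the same length for each of $G$ and $\overline G$, by setting all other messages to zero. One of these two graphs is the complement of a graph that is cellular over $\mathbb F$. The length is therefore at least $tn/r$, and $n/r=N^{1-o(1)}$ depends on neither $\mathbb F$ nor $t$. ∎

### 3.2 Proof of Proposition 3.1

By (2), for any $c_0,\dots,c_{q-1}\in\mathbb F$, the rows of the matrix
$$A_{uv}=\sum_{j=0}^{q-1}c_j\binom{d(u,v)}j$$
are combinations of indicator vectors of cells.

In characteristic $2$, take every $c_j=1$. The diagonal entries equal $1$, and the entries on the edges of $G$ vanish, since the sum in (3) is even. Hence $A$ represents $\overline G$.

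In any other characteristic, consider the integer matrix $M=\big(\binom{iq}{j}\big)_{0\le i,j<q}$. Since $\binom zj$ has degree $j$ and leading coefficient $1/j!$, Vandermonde's formula over $\mathbb Q$ gives
$$\det M=\frac{\prod_{0\le i<i'<q}(i'q-iq)}{\prod_{j=0}^{q-1}j!}=q^{q(q-1)/2}.$$
This is a power of $2$, so $M$ is invertible over $\mathbb F$. Choose $c$ with $Mc=(1,0,\dots,0)^T$. Then $A_{uu}=1$, and $A_{uv}=0$ whenever $d(u,v)\in\{q,2q,\dots,(q-1)q\}$. Hence $A$ represents $G$. ∎

### 3.3 Proof of Proposition 3.2

Let $A$ represent $\Gamma$, with row $u$ equal to $\sum_Ca_{u,C}\mathbf 1_C$, where $C$ ranges over the cells.

Take a linear code $E,(D_u)$ for $\overline\Gamma$, of length $k$ and block length $t$. For $x\in(\mathbb F^t)^V$ and $u\in V$, the word $y=\sum_Ca_{u,C}\,x^C$ has entries $y_v=A_{uv}x_v$. It vanishes at the neighbors of $u$ in $\overline\Gamma$, so
$$A_{uu}x_u=D_u\Big(\sum_Ca_{u,C}E(x^C),\ 0\Big).$$
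The linear map $x\mapsto(E(x^C))_C$ from $\mathbb F^{tn}$ to $\mathbb F^{rk}$ is therefore injective, and $rk\ge tn$.

If $\mathbb F$ is finite, we encode $x\in\{0,1\}^V$ for $\Gamma$ by the $r$ sums $\sum_{v\in C}x_v$, evaluated in $\mathbb F$. From these, receiver $u$ computes $(Ax)_u$ and solves for $x_u$. ∎

**Remark 3.3:** The lower bound in Proposition 3.2 is a block form of the product inequality. Such a form also follows from the multiplicativity of the fractional Haemers bound, proved by Bukh and Cox [6], who studied the dependence of that bound on the field as well.

## 4 Concluding remarks and open problems

- Lubetzky and Stav asked whether $\mathrm{minrk}_2(G)/\ell(G)$ can come within a polylogarithmic factor of $n$. Remark 2.3 matches their ratio $n/\exp(O(\sqrt{\log n\log\log n}))$, up to the constant in the exponent, and does not improve it.

- The short code in Theorem 1.2 concatenates a code over $GF(2)$ with a code over $GF(3)$. The theorem thus gives no lower bound for schemes that combine linear codes over several fields. It would be interesting to have an equally simple example with a gap of $N^{1-o(1)}$ against all such schemes.

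## References

[1] N. Alon, The Shannon capacity of a union, *Combinatorica* 18 (1998), 301–310.

[2] L. Babai and P. Frankl, *Linear Algebra Methods in Combinatorics*, manuscript, University of Chicago, 1992.

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, Index coding with side information, *IEEE Trans. Inform. Theory* 57 (2011), 1479–1494. Preliminary version in FOCS 2006.

[4] Y. Birk and T. Kol, Informed-source coding-on-demand (ISCOD) over broadcast channels, *Proc. IEEE INFOCOM*, 1998.

[5] A. Blasiak, R. Kleinberg and E. Lubetzky, Lexicographic products and the power of non-linear network coding, *Proc. FOCS*, 2011. arXiv:1108.2489.

[6] B. Bukh and C. Cox, On a fractional version of Haemers' bound, *IEEE Trans. Inform. Theory* 65 (2019).

[7] P. Frankl and R. M. Wilson, Intersection theorems with geometric consequences, *Combinatorica* 1 (1981), 357–368.

[8] P. Gopalan, Constructing Ramsey graphs from Boolean function representations, *Combinatorica* 34 (2014), 173–206.

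[9] W. Haemers, On some problems of Lovász concerning the Shannon capacity of a graph, *IEEE Trans. Inform. Theory* 25 (1979), 231–232.

[10] I. Haviv, On minrank and the Lovász theta function, arXiv:1802.03920, 2018.

[11] E. Lubetzky and U. Stav, Non-linear index coding outperforming the linear optimum, arXiv:0806.1919, 2008.

[12] R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, *Combinatorica* 16 (1996), 417–431.
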